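# Averaging Can Break Mirror Descent: Arbitrary Step Size Sets and Chaos in Convex Entropic Gromov–Wasserstein Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror Descent (MD), the usual solver for Entropic Gromov–Wasserstein (EGW) problems, can oscillate. Marks, Rioux and Passeggeri recently proposed Averaged Mirror Descent (AMD), which moves only part of the way to the MD iterate. AMD provably converges for very small steps, but is run with moderate ones. We ask whether it can then fail on a problem that MD solves, and show that it can. Given any disjoint compact sets $\mathcal A\subset(0,1]$ and $\mathcal B\subset(0,1)$, we construct finite metric measure spaces with a strongly convex EGW objective on which AMD converges linearly from every coupling for steps in $\mathcal A$, but fails from the product coupling for every sequence of steps in $\mathcal B$. The failing runs can be made to follow any continuous dynamical system, whereas MD is always asymptotically two-periodic. We deduce that a convergent, non-summable step sequence in $(0,1)$ always inherits the global convergence of MD if and only if its limit is $0$ or $1$. The construction tolerates inexact iterations, and it yields the same freedom in the step sizes for gradient descent on smooth, strongly convex functions.

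## 1. Introduction

Optimal transport compares two probability distributions through the cost of moving one onto the other, and its entropic regularization can be computed at scale by Sinkhorn's algorithm [3]. When the distributions live on unrelated spaces, the Gromov–Wasserstein problem [9] looks instead for the coupling that least distorts pairwise distances. Its entropic version (EGW) is usually solved by the Mirror Descent (MD) scheme of [13, 15], which repeatedly linearizes the distortion and solves the resulting entropic transport problem.

MD is a descent method for costs of conditionally negative type (CNT), and can oscillate for other costs [6]. Dual methods that cover all costs were developed in [14]. Marks, Rioux and Passeggeri [8] found a simpler remedy, Averaged Mirror Descent (AMD), which replaces a fraction $\alpha$ of the current coupling by its MD update. They prove convergence for a step proportional to the regularization parameter. As this step is about $10^{-3}$ or less on their data, they run AMD with $\alpha\in\{0.1,0.5,0.9\}$. In their experiments these choices succeed whenever MD does, and often when it does not.

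Averaging thus appears to cost nothing but time, and linearization supports this view: a fixed point that is linearly stable for one step size is linearly stable for all smaller ones. We are led to two questions. (1) If MD solves a problem from every initialization, must AMD solve it too? More generally, what does convergence at one step size imply about another? (2) How irregular can AMD be on a problem that MD solves?

The closest earlier work comes from learning in games. The two-strategy dynamics of Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras [2] are, after a change of variables, the analogue of AMD on a one-dimensional simplex. They prove that the averaged map can be chaotic, while the unaveraged map only has periods one and two. They also prove that local attraction implies global attraction [2, Theorem 4.7]. In their model, therefore, the convergent step sizes form an interval and chaos occurs only where the unaveraged map already fails. Meng, Orvieto, Cao and De Sa [10] show that gradient descent for logistic regression can cycle at any prescribed fraction of the local stability threshold. Their comparison is with local stability, rather than with a larger step that converges globally. Finally, replicator dynamics with non-symmetric payoff matrices can approximate arbitrary flows [1], and symmetric Hopfield networks can simulate convergent non-symmetric ones with the help of a clock [12].

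We answer (1) in the negative. Convergence and failure can be prescribed on any two disjoint compact sets of step sizes in $(0,1)$, while the costs are metrics, the objective is strongly convex, and MD converges globally (Theorem 1). Theorem 3 identifies the convergent step sequences that are immune to this effect, and Theorem 5 transfers the effect to gradient descent. For (2), we show that on these same problems AMD can track any continuous family of maps for all time (Theorem 7). To our knowledge, neither the freedom in the step sizes nor this universality was previously known for these methods.

## 2. Entropic Gromov–Wasserstein problems and averaging

**The EGW problem.** Let $\mathcal X_0,\mathcal X_1$ be finite sets with symmetric kernels $\kappa_0,\kappa_1$ and positive probability vectors $\mu_0,\mu_1$. Let $\mathcal K$ be the set of their couplings, viewed as vectors. For $p,\varepsilon>0$, the EGW objective is, up to a constant,
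$$
F=f-\varepsilon\mathsf H,\qquad f(x)=\sum_{\xi,\xi',\upsilon,\upsilon'}|\kappa_0(\xi,\xi')-\kappa_1(\upsilon,\upsilon')|^p\,x_{\xi\upsilon}x_{\xi'\upsilon'}=\tfrac12x^{\mathsf T}\mathrm Mx,
$$
where $\mathsf H$ is Shannon's entropy and $\mathrm M$ is symmetric. We write $\|\mathrm M\|_{\max}$ for the largest absolute entry of $\mathrm M$, $\operatorname{diam}\mathcal K$ for the diameter of $\mathcal K$ in $\|\cdot\|_1$, and $\Delta_I$ for the probability simplex on a finite set $I$.

**Averaged Mirror Descent.** Let $T(x)$ be the minimizer over $\mathcal K$ of $\phi_x(y)=x^{\mathsf T}\mathrm My-\varepsilon\mathsf H(y)$. Given $x_0\in\mathcal K$ and steps $\alpha_j\in(0,1]$, AMD [8, Algorithm 1] is the iteration
$$
\tilde x_j=T(x_j),\qquad x_{j+1}=(1-\alpha_j)x_j+\alpha_j\tilde x_j .
$$
MD is the case $\alpha_j\equiv1$, and the customary initialization is the product coupling $\mu_0\otimes\mu_1$. We put $T_\alpha=(1-\alpha)\,\mathrm{id}+\alpha T$.

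We use the following standard facts (see [8]). The coupling $T(x)$ has positive entries. The fixed points of $T$ are the stationary points of $F$, and they include its minimizers. Since $-\mathsf H$ is $1$-strongly convex for $\|\cdot\|_1$,
$$
\phi_x(y)-\phi_x(T(x))\ge\tfrac\varepsilon2\|y-T(x)\|_1^2\qquad(y\in\mathcal K).\tag{1}
$$
It follows that $T$ is $\|\mathrm M\|_{\max}/\varepsilon$-Lipschitz. Expanding $f$ and using the convexity of $-\mathsf H$, it also follows that
$$
F(T_\alpha(x))\le F(x)-\tfrac\alpha2\big(\varepsilon-\alpha\|\mathrm M\|_{\max}\big)\|x-T(x)\|_1^2 .\tag{2}
$$

## 3. Convergent and non-convergent step sizes

### 3.1. Behavior under exact solutions

**Theorem 1 (Arbitrary step size sets).** *Fix $p,\varepsilon>0$ and disjoint non-empty compact sets $\mathcal A\subset(0,1]$ and $\mathcal B\subset(0,1)$. There are an integer $n$ and an EGW problem, in which $\kappa_0,\kappa_1$ are metrics, $\mu_0$ is uniform and $\mathcal X_1$ has two points, with the following properties.*

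*(a) $F$ is $\varepsilon/2$-strongly convex on $\mathcal K$ for $\|\cdot\|_1$. Denote its minimizer by $x^\star$.*

*(b) If all steps lie in $\mathcal A\cup\mathcal B$ and $\alpha_J\in\mathcal A$ for some $J\ge n$, then, for every $x_0\in\mathcal K$,*
$$
\|x_j-x^\star\|_1\le4\prod_{l=J+3}^{j-1}\Big(1-\frac{\alpha_l}2\Big)\qquad(j\ge J+3).
$$

*(c) There is a neighborhood of $\mu_0\otimes\mu_1$ in $\mathcal K$ such that, for every $x_0$ in it and every sequence of steps in $\mathcal B$,*
$$
\min\big\{\|x_j-\tilde x_j\|_1,\ \|x_j-x^\star\|_1\big\}\ge0.9\operatorname{diam}\mathcal K\qquad(j\ge0).
$$

For instance, take $\mathcal A=\{1\}$ and $\mathcal B=[0.01,0.99]$. Then MD finds the global minimizer from everywhere, while AMD fails for every choice of steps in $[0.01,0.99]$, including random and adaptive ones. One may equally take $\mathcal A=\{0.1,0.9,1\}$ and $\mathcal B=\{0.05,0.5,0.95\}$.

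**Remark 2 (Scope).** By (2), $\mathcal B$ must stay away from $0$, and the step analyzed in [8] lies below $\min\mathcal B$ on our problems. If $f$ is concave on $\mathcal K$, as it is for CNT costs with $p=2$, the term $\alpha\|\mathrm M\|_{\max}$ can be dropped from (2) and (c) is impossible. Theorem 1 shows that strong convexity of $F$ gives no such protection.

For large $r$, the metric $\kappa_0^{1/r}$ is close to that of a regular simplex, and so is Euclidean. Our problems can therefore also be realized by point clouds with cost $\|\xi-\xi'\|^r$. They are worst-case constructions: $\mathcal X_0$ is very large and $\mu_1$ is very unbalanced, so $\operatorname{diam}\mathcal K$ is small.

Say that *MD solves* a problem if its iterates converge to one point $x^\star$ from every initialization. Call a step sequence *safe* if, on every problem that MD solves, AMD with these steps also converges to $x^\star$ from every initialization.

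**Theorem 3 (Safe step sequences).** *A convergent sequence in $(0,1)$ with $\sum_j\alpha_j=\infty$ is safe if and only if its limit is $0$ or $1$. In particular, the only safe constant step is $\alpha=1$.*

### 3.2. Behavior under inexact solutions

Sinkhorn's algorithm returns a probability vector that is close to $T(x_j)$ but need not be a coupling. Small errors of this kind do not change the picture.

**Proposition 4 (Inexact iterations).** *For the problem in Theorem 1 there are $\tau_0,C>0$ with the following property. Suppose that each $\tilde x_j$ is a probability vector with $\|\tilde x_j-T(x_j)\|_1\le\tau\le\tau_0$. Then (c) still holds, and the hypotheses of (b) imply $\limsup_j\|x_j-x^\star\|_1\le C\tau$.*

### 3.3. Gradient descent

When the quadratic term is convex, averaging is gradient descent in a dual variable. This gives a statement that does not mention transport.

**Theorem 5 (Step sizes for gradient descent).** *Let $\mathcal A,\mathcal B\subset(0,\infty)$ be disjoint non-empty compact sets. There is a function on a Euclidean space of the form*
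$$
\Psi(v)=\frac1c\Big(\frac12\|v\|^2+\log\sum_{k\in I}\exp(l_k-b_k^{\mathsf T}v)\Big),\qquad c>0,\quad I\text{ finite},
$$
*with the following properties. For steps in $\mathcal A$, the iteration $v_{j+1}=v_j-\alpha_j\nabla\Psi(v_j)$ converges to the minimizer from every $v_0$. For steps in $\mathcal B$ and $v_0=0$, it satisfies $\inf_j\|\nabla\Psi(v_j)\|>0$.*

Such a function is analytic and strongly convex, and its gradient is Lipschitz.

## 4. Dynamics of non-convergent runs

The oscillations of MD displayed in [6, 8] have period two. This is a general fact, which follows from the classical Lyapunov argument for symmetric networks with parallel updates [4, 7]. We record it for comparison. Recall that the topological entropy $h_{\rm top}$ of a map is the exponential growth rate of the number of its orbits that can be told apart at a small fixed resolution.

**Proposition 6 (MD is never chaotic).** *On every EGW problem, the MD iterates satisfy $\sum_j\|x_{j+2}-x_j\|_1^2<\infty$, and $h_{\rm top}(T)=0$.*

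Any amount of averaging removes this restriction. Let $Q=[0,1]^d$.

**Theorem 7 (AMD is universal).** *Fix also $\rho>0$, $u^\circ\in Q$, and a continuous map $g:\mathcal B\times Q\to Q$. The problem in Theorem 1 can be chosen together with an affine map $\Lambda:\mathcal K\to Q$ and a continuous family of couplings $(x^u)_{u\in Q}$, with $x^{u^\circ}=\mu_0\otimes\mu_1$, so that the following holds. For $x_0=x^u$ and any steps in $\mathcal B$, the points $u_j=\Lambda(\tilde x_j)$ satisfy*
$$
\|u_0-u\|_\infty\le2\rho,\qquad\|u_{j+1}-g(\alpha_j,u_j)\|_\infty\le\rho\qquad(j\ge0).
$$

**Corollary 8 (Chaos created by averaging).** *For every integer $K\ge 2$, the problem in Theorem 1 can be chosen so that $h_{\rm top}(T_\alpha)\ge\log K$ for all $\alpha\in\mathcal B$.*

By Proposition 6, the condition $1\notin\mathcal B$ cannot be removed from these two results. Theorem 7 controls the error made in each step. We do not claim that almost every nearby orbit is chaotic.

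## 5. An explicit example

If we give up convexity and allow general kernels, as in [8], the answer to question (1) is already visible on a $4\times2$ problem. Take $p=2$, $\kappa_1(\upsilon,\upsilon')=\mathbf 1_{\upsilon\ne\upsilon'}$, $\mu_0=(0.66,0.32,0.01,0.01)$, $\mu_1=(0.005,0.995)$, and
$$
\kappa_0(i,i')=\frac{(\mathrm U\mu_0)_i+(\mathrm U\mu_0)_{i'}}{0.99}-\mathrm U_{ii'},\qquad
\mathrm U=\begin{pmatrix}0&12&7&13\\12&0&7&-8\\7&7&40&30\\13&-8&30&20\end{pmatrix}.
$$

**Proposition 9 (A small counterexample).** *For all sufficiently small $\varepsilon$, MD solves this problem, while AMD with $\alpha=1/2$ does not converge from the product coupling.*

Under AMD, the light point of $\mathcal X_1$ is matched alternately with points $1$ and $2$. Points $3$ and $4$ act as guards. They are unattractive at the mixtures that AMD visits, but MD soon produces a coupling at which one of them wins, and from then on they keep the mass. The general construction uses the same idea.

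## 6. Proofs of main results

We first reduce to an iteration on a simplex. For a quadratic polynomial $P$ on $\mathbb R^I$, put
$$
\mathsf S_P(q)=\operatorname{softmax}(\nabla P(q)),\qquad\operatorname{softmax}(h)_k=\frac{e^{h_k}}{\sum_{k'}e^{h_{k'}}}.
$$
For a positive vector $y$, let $\mathrm J(y)=\operatorname{diag}(y)-yy^{\mathsf T}/\|y\|_1$. The Jacobian of softmax at $h$ is $\mathrm J(\operatorname{softmax}(h))$, so softmax is $2$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.

Suppose that $\mathcal X_1$ consists of two points at distance $D$, with weights $(\delta,1-\delta)$ and $\delta<1/2$. Couplings then have the form $x=(\delta z,\mu_0-\delta z)$ with
$$
z\in\mathcal Z=\{z\in\Delta_{\mathcal X_0}:\delta z\le\mu_0\}.
$$
We use $z$ as a coordinate for $f$ and $T$. Note that $\|x-x'\|_1=2\delta\|z-z'\|_1$, so $\operatorname{diam}\mathcal K\le4\delta$.

**Lemma 10 (Two-point targets).** *Let $\mathcal Q_{\mathrm W,\mu}(z)=\frac12z^{\mathsf T}\mathrm Wz-\frac1{2\delta}z^{\mathsf T}\mathrm W\mu$.*

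*(i) Up to a constant, $f=4\delta^2\mathcal Q_{\mathrm E,\mu_0}$, where $\mathrm E=|\kappa_0|^p-|\kappa_0-D|^p$ entrywise.*

*(ii) Let $h=-\nabla_zf(z)/(\varepsilon\delta)$. Then $\tilde z=T(z)$ satisfies $\tilde z_\xi\propto(\mu_0(\xi)-\delta\tilde z_\xi)e^{h_\xi}$. Its Jacobian with respect to $h$ is $\mathrm J(\zeta)$, where $\zeta_\xi=\tilde z_\xi(1-\delta\tilde z_\xi/\mu_0(\xi))$.*

*(iii) For a symmetric matrix $\mathrm W$ and a probability vector $\mu$, set*
$$
\mathrm W^\mu=\mathrm W-\frac{\mathrm W\mu\mathbf 1^{\mathsf T}+\mathbf 1\mu^{\mathsf T}\mathrm W}{1-2\delta}.
$$
*Then $\mathcal Q_{\mathrm W^\mu,\mu}(z)-\frac12z^{\mathsf T}\mathrm Wz$ is constant on the simplex.*

*Proof.* A pair of points costs $|\kappa_0|^p$ if both are sent to the same target, and $|\kappa_0-D|^p$ otherwise. Hence $f=\mu_0^{\mathsf T}|\kappa_0|^p\mu_0-2\delta z^{\mathsf T}\mathrm E(\mu_0-\delta z)$, which is (i).

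The optimality condition for $\tilde z$ says that $\log\tilde z_\xi-\log(\mu_0(\xi)-\delta\tilde z_\xi)-h_\xi$ does not depend on $\xi$. Differentiating it under the constraint $\sum_\xi\tilde z_\xi=1$ gives (ii).

In (iii), the non-constant part of the difference is $z^{\mathsf T}\mathrm W\mu$ times $-\frac1{1-2\delta}-\frac1{2\delta}+\frac1{2\delta(1-2\delta)}=0$. ∎

**Lemma 11 (Realization by metric spaces).** *Let $P$ be a concave quadratic polynomial on $\mathbb R^I$, let $\nu\in\Delta_I$ have positive rational entries, and fix $p,\varepsilon,\eta>0$. There is an EGW problem with a two-point target and $\delta\le\min_k\nu_k$, in which $\mathcal X_0$ is a uniformly weighted metric space on $N$ points, partitioned into classes $C_k$ of size $N\nu_k$, such that the following holds. Put*
$$
(\pi z)_k=\sum_{\xi\in C_k}z_\xi,\qquad(\iota q)_\xi=\frac{q_k}{N\nu_k}\quad(\xi\in C_k).
$$
*Then $F$ is $\varepsilon/2$-strongly convex on $\mathcal K$, and the map $T-\iota\circ\mathsf S_P\circ\pi$ on $\mathcal Z$ is bounded by $\eta/2$ and is $\eta/2$-Lipschitz, all for $\|\cdot\|_1$.*

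Note that $\iota$ maps $\Delta_I$ into $\mathcal Z$, that $\pi\circ\iota=\mathrm{id}$, and that $\iota\nu$ is the product coupling.

*Proof.* Choose a symmetric $\mathrm W$ with $\frac12q^{\mathsf T}\mathrm Wq=-P(q)+\sum_kq_k\log\nu_k$ on $\Delta_I$, and fix a small $\delta$.

The function $r\mapsto r^p-(D-r)^p$ maps $[D/3,2D/3]$ bijectively onto a symmetric interval whose length tends to infinity with $D$. So, for a large $D$ that does not depend on $N$, we can define distances $\kappa_0(\xi,\xi')\in[D/3,2D/3]$ by
$$
\mathrm E_{\xi\xi'}=\frac\varepsilon{4\delta}\mathrm W^\nu_{kk'}\qquad(\xi\in C_k,\ \xi'\in C_{k'},\ \xi\ne\xi').
$$
Distances in this range satisfy the triangle inequality. Since $\mathrm E_{\xi\xi}=-D^p$, Lemma 10 gives
$$
\frac{f}{\varepsilon\delta}=\tfrac12(\pi z)^{\mathsf T}\mathrm W(\pi z)+\sum_\xi t_\xi\Big(\frac{z_\xi^2}2-\frac{z_\xi}{2\delta N}\Big)+\text{const},
$$
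where $t_\xi=-4\delta D^p/\varepsilon-\mathrm W^\nu_{kk}$ for $\xi\in C_k$. These numbers do not depend on $N$. Take $N$ such that each $N\nu_k$ is an integer and $|t_\xi|\le\delta^2N$.

The first term is convex on $\mathcal Z$. The Hessian of $-\mathsf H/(2\delta)$ in $z$ is at least $\operatorname{diag}(1/(2z_\xi))$, and $1/(2z_\xi)\ge\delta N/2\ge|t_\xi|$. Thus $f-\frac\varepsilon2\mathsf H$ is convex, so $F$ is $\varepsilon/2$-strongly convex.

In the rest of the proof, implied constants depend only on $P$ and $\nu$. Up to an irrelevant multiple of $\mathbf 1$, the vector $h$ of Lemma 10 is
$$
h_\xi=h^0_\xi-t_\xi\Big(z_\xi-\frac1{2\delta N}\Big),\qquad h^0_\xi=\partial_kP(\pi z)-\log\nu_k\quad(\xi\in C_k).
$$
We have $\|h-h^0\|_\infty\le\delta$ and $y:=\operatorname{softmax}(h^0)=\iota\mathsf S_P(\pi z)$.

If $\xi,\xi'$ lie in one class and $\tilde z_\xi\ge\tilde z_{\xi'}$, then Lemma 10(ii) gives $\tilde z_\xi/\tilde z_{\xi'}\le e^{2\delta}\le3$. Hence $N\tilde z_\xi\le3/\min_k\nu_k$. Since $\tilde z=\operatorname{softmax}(h+\log(1-\delta N\tilde z))$, we obtain $\|\tilde z-y\|_1=O(\delta)$, and then $\|\zeta-y\|_1=O(\delta)$.

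The Jacobian of $z\mapsto\tilde z-y$ is
$$
(\mathrm J(\zeta)-\mathrm J(y))\,\nabla h^0-\mathrm J(\zeta)\operatorname{diag}(t).
$$
Here $\|\mathrm J(\zeta)-\mathrm J(y)\|_{\infty\to1}=O(\delta)$, $\|\nabla h^0\|_{1\to\infty}=O(1)$, and $\|\mathrm J(\zeta)\|_{1\to1}\le2\max_\xi\zeta_\xi=O(1/N)$. The Jacobian therefore has norm $O(\delta)$, and it remains to take $\delta$ small. ∎

### 6.1. The construction

We build a pulse that travels around a ring of $n$ positions, as in models of excitable media [5]. Each position inhibits itself and, because Hessians are symmetric, excites both of its neighbors. Under averaging, recently visited positions retain mass and stay inhibited, so the pulse moves forward. Guard coordinates absorb the mass after any irregularity. A large quadratic penalty on the ring makes the problem convex. It does not hinder the pulse, which always enters a position that has had about $n$ steps to empty.

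We treat Theorems 1 and 7 together; for Theorem 1 alone, choose $g,u^\circ,\rho$ arbitrarily. Set
$$
a=\tfrac12\min(\mathcal A\cup\mathcal B),\qquad b=\max\mathcal B,\qquad\theta=\frac a8,\qquad\lambda=\frac3{a(1-b)},
$$
and decrease $\rho$ so that $\rho\le a\theta/4$. By Tietze's theorem, extend $g$ to a continuous map $[a,1]\times Q\to Q$ with $g(a,u)=u$. Choose a continuous $\chi:[a,1]\to[0,1]$ that equals $1$ on $\mathcal A$ and $0$ on $\mathcal B\cup\{a\}$.

**The register.** Each position carries a Gaussian kernel smoother [11] that evaluates $g$ and $\chi$. For $\sigma=(\alpha,u)\in[a,1]\times Q$, write $\chi(\sigma)=\chi(\alpha)$ and $\varphi(\sigma)=(\alpha,\alpha u)$. Given a finite set $\Sigma$ of such points and $\beta>0$, define for $w\in\mathbb R^{1+d}$
$$
r_\sigma(w)=\beta\big(w^{\mathsf T}\varphi(\sigma)-\tfrac12\|\varphi(\sigma)\|^2\big),\qquad\mathsf p(w)=\operatorname{softmax}\big((r_\sigma(w))_{\sigma\in\Sigma}\big).
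$$
We fix $\Sigma$ and $\beta$ so that, for every $\sigma'\in[a,1]\times Q$,
$$
\sum_{\sigma\in\Sigma}\mathsf p(\varphi(\sigma'))_\sigma\Big(\|g(\sigma)-g(\sigma')\|_\infty+|\chi(\sigma)-\chi(\sigma')|\Big)\le\frac\rho2 .\tag{3}
$$
To see that this is possible, note that $\varphi$ is a continuous injection on a compact set. So there is $\varrho>0$ such that the bracket is at most $\rho/4$ whenever $\|\varphi(\sigma)-\varphi(\sigma')\|\le2\varrho$. Choose $\varphi(\Sigma)$ to be $\varrho$-dense in the range of $\varphi$. Since $\mathsf p(w)_\sigma\propto e^{-\beta\|w-\varphi(\sigma)\|^2/2}$, the remaining terms contribute at most $2|\Sigma|e^{-3\beta\varrho^2/2}$, which is below $\rho/4$ for large $\beta$.

**The ring and the guards.** Let $n$ be large and put $\eta=n^{-7}$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and depend only on the data fixed so far. In particular, they are uniform over times, steps and initial points.

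Let $I=R\sqcup G$, with ring coordinates $R=\mathbb Z_n\times\Sigma$ and guard coordinates $G=\mathbb Z_n^2\cup\{*\}$. Define the following linear functions of $q\in\mathbb R^I$:
$$
m_i=\sum_\sigma q_{i\sigma},\qquad c_i=m_{i-1}+m_{i+1}-\lambda m_i,\qquad s=\sum_{\gamma\in G}q_\gamma,
$$
$$
w_i=\sum_\sigma q_{i\sigma}\,(1,g(\sigma)),\qquad\Phi=\sum_{i,\sigma}q_{i\sigma}\,g(\sigma),\qquad X=\sum_{i,\sigma}q_{i\sigma}\,\chi(\sigma).
$$
On $\Delta_I$ we have $c_i\le1$ and $\Phi\in Q$. To the guards we attach the affine functions
$$
\ell_{(i,i')}=c_i+c_{i'}-\theta\quad(i\ne i'),\qquad\ell_{(i,i)}=c_i+m_{i+1}-\theta,\qquad\ell_*=4\theta+\frac4aX,
$$
which depend only on the ring coordinates. Finally, let
$$
\begin{aligned}
P(q)={}&\frac n2\sum_im_ic_i+n\sum_{\gamma\in G}q_\gamma\ell_\gamma+\frac{n^3}2\Big(1-\sum_im_i\Big)^2\\
&+\sum_{i,\sigma}q_{i\sigma}\,r_\sigma(w_{i-1})-\frac{n^6}2\|q_R\|^2-\frac1{32}\|q_G\|^2 .
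\end{aligned}
$$
On $\Delta_I$, the partial derivatives are
$$
\partial_\gamma P=n\ell_\gamma-q_\gamma/16,\tag{4}
$$
$$
\partial_{i\sigma}P=nc_i-n^3s-n^6q_{i\sigma}+r_\sigma(w_{i-1})+O(ns+m_{i+1}).\tag{5}
$$
The two error terms in (5) come from differentiating the $\ell_\gamma$ and $w_i$, respectively. In particular,
$$
\partial_{i\sigma}P\le nc_i-\tfrac12n^3s+O(1).\tag{6}
$$

A *run* is a sequence of points $q_j,y_j\in\Delta_I$ and steps $\alpha_j\in[a,1]$ such that
$$
q_{j+1}=(1-\alpha_j)q_j+\alpha_jy_j,\tag{7}
$$
$$
\|y_j-\mathsf S_P(q_j)\|_1\le\eta.\tag{8}
$$
We also put $\Omega=\{q\in\Delta_I:s(q)\ge4n^{-2}\}$ and $\|v\|_\sharp=\|v_G\|_1+n^2\|v_R\|_1$. The next four lemmas hold for all sufficiently large $n$.

**Lemma 12 (Concavity and absorption).** *The matrix $\nabla^2P$ is negative definite. On $\Omega$, the map $\mathsf S_P$ satisfies $s(\mathsf S_P(q))\ge1-\eta$ and is $\frac14$-Lipschitz for $\|\cdot\|_\sharp$. A run that enters $\Omega$ stays there.*

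*Proof.* Apart from $-n^6\,\mathrm{Id}$, the $R\times R$ block of $\nabla^2P$ has $O(n^2)$ entries of size $O(n^3)$. The $R\times G$ block has $O(n^3)$ entries of size $O(n)$. Therefore
$$
v^{\mathsf T}\nabla^2P\,v\le-(n^6-O(n^4))\|v_R\|^2+O(n^{5/2})\|v_R\|\|v_G\|-\tfrac1{16}\|v_G\|^2,
$$
which is negative for $v\ne0$.

Let $q\in\Omega$ and $y=\mathsf S_P(q)$. By (6) and (4), $\partial_{i\sigma}P\le-n+O(1)$ and $\partial_*P\ge-1$. Thus $\|y_R\|_1=O(ne^{-n})\le\eta$. In a run, $q_j\in\Omega$ therefore implies $s(y_j)\ge1-2\eta$, and so $q_{j+1}\in\Omega$.

For the Lipschitz bound, let $h=\nabla^2P\,v$. Then $\|h\|_\infty=O(n^6)\|v\|_1$ and, by (4),
$$
\|h_G\|_\infty\le O(n)\|v_R\|_1+\tfrac1{16}\|v_G\|_1\le\tfrac1{16}\|v\|_\sharp .
$$
The derivative $\mathrm J(y)h$ has entries $y_k(h_k-y^{\mathsf T}h)$. Hence
$$
\|\mathrm J(y)h\|_\sharp\le2\|h_G\|_\infty+O(n^2)\|y_R\|_1\|h\|_\infty\le\tfrac14\|v\|_\sharp .
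$$
Since $\Omega$ is convex, the claim follows. ∎

Say that $y\in\Delta_I$ *sits at* $i\in\mathbb Z_n$ if $\sum_{i'\ne i}m_{i'}(y)\le2\eta$ and $s(y)\le4/(an^2)$. In that case $m_i(y)=1-o(1)$.

**Lemma 13 (A moving pulse computes).** *Suppose that (7) holds, with steps in $[a,1]$, at times $j-n+2,\dots,j-1$, that (8) holds at time $j$, and that $q_j\notin\Omega$. If $y_{j-l}$ sits at $i-l$ for $0\le l\le n-2$, then*
$$
\|\Phi(y_j)-g(\alpha_{j-1},\Phi(y_{j-1}))\|_\infty\le\rho,\qquad|X(y_j)-\chi(\alpha_{j-1})|\le\rho .
$$

*Proof.* By (7), $q_j$ is a convex combination of $y_{j-1},\dots,y_{j-n+2}$ and $q_{j-n+2}$. The first of these has weight $\alpha_{j-1}$, and the last has weight at most $(1-a)^{n-2}\le\eta$. The positions $i-1,\dots,i-n+2$ are distinct and differ from $i$ and $i+1$. So $m_i(q_j)+m_{i+1}(q_j)\le3\eta$, and
$$
w_{i-1}(q_j)=\alpha_{j-1}\,(1,\Phi(y_{j-1}))+o(1)=\varphi(\sigma')+o(1),\qquad\sigma'=(\alpha_{j-1},\Phi(y_{j-1})).
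$$
As $s(q_j)<4n^{-2}$, equation (5) shows that $\partial_{i\sigma}P(q_j)$ equals $r_\sigma(\varphi(\sigma'))+o(1)$ plus a term that does not depend on $\sigma$. The conditional law of $\sigma$ given position $i$ under $\mathsf S_P(q_j)$ is thus $\mathsf p(\varphi(\sigma'))+o(1)$. By (8), and since $y_j$ sits at $i$, the vector $y_j$ is within $o(1)$ in $\|\cdot\|_1$ of this law placed at position $i$. Now apply (3). ∎

**Lemma 14 (Steps in $\mathcal A$ are detected).** *If a run has $\alpha_J\in\mathcal A$ for some $J\ge n$, then $q_{J+3}\in\Omega$.*

*Proof.* Suppose not. By Lemma 12, $q_j\notin\Omega$ for all $j\le J+3$. Fix $j\le J+2$. Then $s(y_j)\le s(q_{j+1})/a\le4/(an^2)$, so $\mathsf S_P(q_j)$ gives less mass to $G$ than to $R$. Hence, at $q_j$,
$$
\max_\gamma\partial_\gamma P\le\max_{i,\sigma}\partial_{i\sigma}P+\log|R| .
$$
Let $i_j$ maximize $c_i(q_j)$. By (4) and (6), $\ell_\gamma(q_j)\le c_{i_j}(q_j)+o(1)$ for every $\gamma$. Taking $\gamma=*$, $\gamma=(i_j,i)$ and $\gamma=(i_j,i_j)$ shows that, at $q_j$,
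$$
c_{i_j}\ge3\theta,\qquad X\le a/4,\qquad c_i\le2\theta\ \ (i\ne i_j),\qquad m_{i_j+1}\le2\theta .\tag{9}
$$
For $i\ne i_j$ we now have $\partial_{i\sigma}P\le2\theta n+O(1)$, whereas $\partial_*P\ge4\theta n-1$. These positions receive total mass at most $\eta$ from $\mathsf S_P(q_j)$, so $y_j$ sits at $i_j$.

We claim that $i_{j+1}=i_j+1$ for $j\le J+1$. Each other possibility contradicts (9) at time $j+1$:

- If $i\notin\{i_j,i_j\pm1\}$, then $c_i(y_j)=o(1)$, so $c_i(q_{j+1})\le2\theta+o(1)<3\theta$. Thus $i_{j+1}\neq i$.
- We have $c_{i_j}(q_{j+1})\le1-a\lambda+o(1)<0$. Thus $i_{j+1}\ne i_j$.
- We have $m_{i_j}(q_{j+1})\ge a-o(1)>2\theta$. Thus $i_{j+1}\ne i_j-1$.

Lemma 13 therefore applies at time $J+1$ and gives $X(y_{J+1})\ge1-\rho$. Then $X(q_{J+2})\ge a(1-\rho)>a/4$, contrary to (9). ∎

To start the pulse, we give it a fictitious past. For $u\in Q$, $\bar q\in\Delta_I$ and $j<0$, set
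$$
\alpha_j=a,\qquad y_j=(1-\eta)\,e_j\otimes\mathsf p(\varphi(a,u))+\eta\bar q,
$$
where $e_j\otimes\mathsf p$ denotes the law $\mathsf p$ placed at position $j\bmod n$. For $j\le0$, let $q_j=\sum_{l\ge1}a(1-a)^{l-1}y_{j-l}$. Then (7) holds at all negative times. Denote the resulting point $q_0$ by $q(u,\bar q)$.

**Lemma 15 (Steps in $\mathcal B$ sustain the pulse).** *Every run from $q(u,\bar q)$ with steps in $\mathcal B$ satisfies, for all $j\ge0$,*
$$
m_j(y_j)\ge1-2\eta,\qquad m_j(q_j)=O(\eta),\qquad s(q_j)\le2\eta,
$$
$$
\|\Phi(y_0)-u\|_\infty\le2\rho,\qquad\|\Phi(y_{j+1})-g(\alpha_j,\Phi(y_j))\|_\infty\le\rho .
$$

*Proof.* We show by induction that
$$
m_j(y_j)\ge1-2\eta\quad\text{and}\quad X(y_j)\le\rho.\tag{10}
$$
For $j<0$ this follows from (3). Fix $j\ge0$ and assume (10) at all earlier times. We have
$$
q_j=\sum_{l\ge1}\omega_ly_{j-l},\qquad\omega_l=\alpha_{j-l}\prod_{l'=1}^{l-1}(1-\alpha_{j-l'}).
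$$
Thus $s(q_j)\le2\eta$ and $X(q_j)\le\rho$. Put $\omega_0=0$. Since $\sum_{l\ge n-1}\omega_l\le(1-a)^{n-2}\le\eta$,
$$
m_{j-l}(q_j)=\omega_l+O(\eta)\qquad(0\le l\le n).
$$
In particular, at $q_j$, both $m_j$ and $m_{j+1}$ are $O(\eta)$, and $c_j=\alpha_{j-1}+O(\eta)\ge8\theta-O(\eta)$.

For $l\ge1$, the ratio $\omega_{l+1}/\omega_l=\alpha_{j-l-1}(1-\alpha_{j-l})/\alpha_{j-l}$ lies in $[a(1-b),1/a]$. So $\omega_{l\pm1}\le\lambda\omega_l/3$. At every other position $i=j-l$, with $1\le l\le n-1$, this gives
$$
c_i\le c_i+m_{i+1}=\omega_{l+1}+2\omega_{l-1}-\lambda\omega_l+O(\eta)\le O(\eta).
$$
Also $\ell_*\le4\theta+4\rho/a\le5\theta$. Hence every $\ell_\gamma$, and every $c_i$ with $i\ne j$, is at most $c_j-\theta+O(\eta)$.

By (5), $\partial_{j\sigma}P(q_j)=nc_j+O(1)$. By (4) and (6), each of the other $O(n^2)$ partial derivatives is at most $nc_j-\theta n+O(1)$. Therefore $m_j(\mathsf S_P(q_j))\ge1-\eta$, and $m_j(y_j)\ge1-2\eta$. Lemma 13 now applies at time $j$. Since $\chi(\alpha_{j-1})=0$, it completes the induction.

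The same lemma gives the estimates on $\Phi$. At time $0$, use $g(a,\cdot)=\mathrm{id}$ and $\|\Phi(y_{-1})-u\|_\infty\le\rho/2+\eta$. ∎

### 6.2. Proofs of Theorems 1 and 7

Fix $n$ large. As $\bar q$ ranges over the relative interior of $\Delta_I$, the point $q(u^\circ,\bar q)$ ranges over a relatively open set of positive vectors. Choose such a $\bar q$ for which $\nu=q(u^\circ,\bar q)$ is rational, and apply Lemma 11 to $P,\nu,\eta$. This gives (a). For AMD iterates $z_j,\tilde z_j$ with steps in $[a,1]$, the points $q_j=\pi z_j$ and $y_j=\pi\tilde z_j$ form a run.

For (b), extend $\|\cdot\|_\sharp$ to $\mathbb R^{\mathcal X_0}$ by giving weight $n^2$ to points in ring classes and weight $1$ to the others. The maps $\pi$ and $\iota$ do not increase this norm. By Lemmas 11 and 12, $T$ maps the compact convex set $\mathcal Z\cap\pi^{-1}(\Omega)$ into itself, with Lipschitz constant at most $\frac14+n^2\eta\le\frac12$. Its fixed point $z^\star$ there is stationary, so it is the minimizer of $F$. Moreover, $s(\pi z^\star)\ge1-2\eta$.

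By Lemma 14, $z_j$ lies in this set for $j\ge J+3$. For such $j$,
$$
\|z_{j+1}-z^\star\|_\sharp\le(1-\alpha_j/2)\|z_j-z^\star\|_\sharp .
$$
Since $\|z_{J+3}-z^\star\|_\sharp\le2n^2$ and $\delta\le1/|I|\le n^{-2}$, we obtain (b).

For (c), if $x_0$ is close to the product coupling, then $\pi z_0=q(u^\circ,\bar q')$ for some $\bar q'\in\Delta_I$. Lemma 15 gives
$$
\|q_j-y_j\|_1\ge2\big(m_j(y_j)-m_j(q_j)\big)=2-O(\eta),
$$
$$
\|q_j-\pi z^\star\|_1\ge2\big(s(\pi z^\star)-s(q_j)\big)=2-O(\eta).
$$
Both distances in (c) are therefore at least $2\delta(2-O(\eta))\ge0.95\operatorname{diam}\mathcal K$.

Theorem 7 is the last line of Lemma 15, with $\Lambda=\Phi\circ\pi$ and with $x^u$ the coupling whose coordinate is $\iota q(u,\bar q)$. ∎

### 6.3. Proof of Proposition 4

Let $\hat x_0=x_0$ and $\hat x_{j+1}=(1-\alpha_j)\hat x_j+\alpha_jT(x_j)$, the comparison sequence used in [8]. Then $\hat x_j\in\mathcal K$ and $\|\hat x_j-x_j\|_1\le\tau$, so $\|T(x_j)-T(\hat x_j)\|_1\le\tau\|\mathrm M\|_{\max}/\varepsilon$.

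Lemma 11 uses only half of the tolerance in (8). For small $\tau_0$, the images of $\hat x_j$ and $T(x_j)$ in $\Delta_I$ thus still form a run. The proof of (c) applies to them, and passing to $x_j,\tilde x_j$ loses at most $2\tau$, which we may take below $0.05\operatorname{diam}\mathcal K$.

Under the hypotheses of (b), the coordinates $\hat z_j$ satisfy, for $j\ge J+3$ and a constant $C'$ depending only on the problem,
$$
\|\hat z_{j+1}-z^\star\|_\sharp\le(1-\alpha_j/2)\|\hat z_j-z^\star\|_\sharp+C'\alpha_j\tau .
$$
Hence $\limsup_j\|\hat z_j-z^\star\|_\sharp\le2C'\tau$. ∎

### 6.4. Proof of Theorem 5

Take $c>\max(\mathcal A\cup\mathcal B)$. Dividing a function by $c$ has the same effect as dividing the steps by $c$, so we may assume that $\mathcal A,\mathcal B\subset(0,1)$ and $c=1$.

By Lemma 12, $\nabla P(q)=l-\mathrm B^{\mathsf T}\mathrm Bq$ for a vector $l$ and an invertible matrix $\mathrm B$. Define $\Psi$ using $l$ and the columns $b_k$ of $\mathrm B$. Gradient descent then reads
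$$
v_{j+1}=(1-\alpha_j)v_j+\alpha_j\mathrm By_j,\qquad y_j=\operatorname{softmax}(l-\mathrm B^{\mathsf T}v_j).
$$
Define $q_j$ by (7) with $q_0=\nu$. Then $v_j-\mathrm Bq_j=(v_0-\mathrm B\nu)\prod_{j'<j}(1-\alpha_{j'})$.

If $v_0=\mathrm B\nu$, then $(q_j,y_j)$ is a run and $\nabla\Psi(v_j)=\mathrm B(q_j-y_j)$. For steps in $\mathcal B$, Lemma 15 bounds this away from zero.

For arbitrary $v_0$, the errors $\epsilon_j=\|y_j-\mathsf S_P(q_j)\|_1$ tend to zero, so a tail of the sequence is a run. For steps in $\mathcal A$, it enters $\Omega$ by Lemma 14. By Lemma 12, $\mathsf S_P$ has a fixed point $q^\star\in\Omega$, and eventually
$$
\|q_{j+1}-q^\star\|_\sharp\le(1-3a/4)\|q_j-q^\star\|_\sharp+n^2\epsilon_j .
$$
Thus $v_j\to\mathrm Bq^\star$, where $\nabla\Psi$ vanishes.

Finally, translate $\mathrm B\nu$ to the origin. This preserves the form of $\Psi$, because affine terms can be absorbed into the exponents. ∎

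### 6.5. Proofs of Proposition 6 and Corollary 8

Let $V(x)=x^{\mathsf T}\mathrm MT(x)-\varepsilon\mathsf H(x)-\varepsilon\mathsf H(T(x))$. By the symmetry of $\mathrm M$ and (1),
$$
V(x)-V(T(x))=\phi_{T(x)}(x)-\phi_{T(x)}(T^2(x))\ge\tfrac\varepsilon2\|x-T^2(x)\|_1^2 .\tag{11}
$$
Summing along an orbit proves the first claim of Proposition 6. Integrating (11) shows that $T^2=\mathrm{id}$ almost everywhere for each $T$-invariant probability measure, so every such measure has zero entropy. The variational principle [16, Theorem 8.6] states that $h_{\rm top}(T)$ is the supremum of these entropies. Hence $h_{\rm top}(T)=0$.

For Corollary 8, take $d=1$, $\rho=1/10$, and disjoint closed intervals $L_1,\dots,L_K\subset[1/4,3/4]$ of positive length. Let $g$ be independent of $\alpha$ and map each $L_k$ onto $[0,1]$. For a constant step $\alpha\in\mathcal B$, each $u_j$ is a continuous function of $u$, and the range of $u_0$ contains $[1/4,3/4]$.

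Suppose that the image of a closed interval under $u_j$ contains $[1/4,3/4]$. For each $k$, some closed subinterval is mapped by $u_j$ exactly onto $L_k$. By Theorem 7, its image under $u_{j+1}$ again contains $[1/4,3/4]$. By induction, all $K^J$ itineraries of length $J$ through the $L_k$ occur. Since $u_j=\Lambda(T(x_j))$ and $\Lambda\circ T$ is uniformly continuous, orbits with different itineraries are separated by a distance that does not depend on $J$. Thus $h_{\rm top}(T_\alpha)\ge\log K$. ∎

### 6.6. Proof of Theorem 3

If the limit lies in $(0,1)$, apply Theorem 1 with $\mathcal A=\{1\}$ and with $\mathcal B$ the closure of the sequence.

Conversely, suppose that MD solves a problem. Then $x^\star$ is the only fixed point of $T^2$. It is therefore the only minimizer of $F$ and, by (11), of $V$. We claim that
$$
U(x_{j+1})\le U(x_j)-\alpha_j\big(\Gamma(x_j)-\epsilon_j\big),\qquad0\le\epsilon_j\to0,
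$$
where $U\in\{F,V\}$ and $\Gamma\ge0$ is continuous and vanishes only at $x^\star$. If $\alpha_j\to0$, this is (2), with $U=F$ and $\Gamma(x)=\frac\varepsilon2\|x-T(x)\|_1^2$. If $\alpha_j\to1$, then $x_{j+1}-T(x_j)\to0$. The claim then follows from (11) and uniform continuity, with $U=V$ and $\Gamma(x)=\frac\varepsilon2\|x-T^2(x)\|_1^2$.

Fix $r>0$. On the compact set $\{U\ge U(x^\star)+r\}$ we have $\Gamma\ge c$ for some $c>0$. For large $j$, a step from inside this set lowers $U$ by at least $c\alpha_j/2$, and no step raises $U$ by more than $r$. Since $\sum_j\alpha_j=\infty$, the iterates lie outside the set at some such time, and $U(x_j)\le U(x^\star)+2r$ from then on. As $r$ is arbitrary, $x_j\to x^\star$. ∎

### 6.7. Proof of Proposition 9

Here $\delta=0.005$, $\mathcal Z$ is the whole simplex, $\mathrm E=2\kappa_0-1$ and $\kappa_0=(-\mathrm U)^{\mu_0}$. By Lemma 10, $f=-4\delta^2z^{\mathsf T}\mathrm Uz$ up to a constant. As $\mathsf H$ is bounded, any limit of MD orbits as $\varepsilon\to0$ is a sequence in which $z_{j+1}$ is supported on the maximal coordinates of $\mathrm Uz_j$. Comparing the rows of $\mathrm U$ shows the following.

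- Row 3 exceeds the mean of rows 1 and 2, so coordinates 1 and 2 are never both maximal.
- If $z$ has no mass at 1, then $(\mathrm Uz)_3>(\mathrm Uz)_2$.
- If $z$ has no mass at 2, then $(\mathrm Uz)_4$ exceeds both $(\mathrm Uz)_1$ and $(\mathrm Uz)_2$.
- If $z$ is supported on $\{3,4\}$, then 3 is the only maximal coordinate.

So $z_1$ omits point 1 or point 2, $z_2$ omits point 2, $z_3$ omits both, and $z_4=e_3$. By compactness, $T^4\to e_3$ uniformly as $\varepsilon\to0$.

Fix a small ball around $e_3$ on which coordinate 3 of $\mathrm Uz$ leads by at least $1$. By Lemma 10(ii), the other entries of $T(z)$ are $O(e^{-8\delta/\varepsilon})$ there, and the Jacobian of $T$ is $O(\varepsilon^{-1}e^{-8\delta/\varepsilon})$ as $\varepsilon\to0$. Thus $T$ is a contraction of this ball for small $\varepsilon$, and MD solves the problem.

Now put $z^+=(\frac23,\frac13,0,0)$ and $z^-=(\frac13,\frac23,0,0)$. Then
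$$
\mathrm Uz^+=(4,8,7,6),\quad\mathrm Uz^-=(8,4,7,-1),\quad\tfrac12(z^++e_2)=z^-,\quad\tfrac12(z^-+e_1)=z^+ .
$$
Consider the seminorm $[v]=\max_i(\mathrm Uv)_i-\min_i(\mathrm Uv)_i$. Since $\mathrm U\mu_0=(4.04,7.91,7.56,6.52)$, we have $[\mu_0-z^+]=0.65$. If $[z-z^\pm]\le0.65$, then $\mathrm Uz$ has the same maximal coordinate as $\mathrm Uz^\pm$, with a lead of at least $0.35$. Hence $[T_{1/2}(z)-z^\mp]\le0.325+o(1)$ as $\varepsilon\to0$, which is again at most $0.65$. For small $\varepsilon$, the points $\tilde z_j$ therefore alternate between neighborhoods of $e_2$ and $e_1$, and AMD does not converge. ∎

## 7. Conclusion

Outside the range of small steps analyzed in [8], averaging carries no guarantee of doing as well as MD. Convergence and failure of AMD can be prescribed on disjoint compact sets of step sizes, and the failures can be arbitrarily complex, even for strongly convex problems between metric spaces on which MD converges globally. A safeguard that shrinks the step must therefore be allowed to shrink it without a floor fixed in advance, and the convergent steps need not be separated from the others by a single threshold.

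Our examples are designed rather than typical. It remains open whether averaging can break MD for point clouds in a fixed dimension with a fixed cost, such as the sixth power of the Euclidean distance in the plane.
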